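# A short proof of the expected complexity bound for a stochastic Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergou, Diouane, Kungurtsev and Royer bounded the expected number of iterations of a Levenberg-Marquardt method whose models and function estimates are accurate only with fixed probabilities. Their proof combines an eight-case study of a Lyapunov function with a renewal argument, as is customary for such methods.

In this paper, we derive the bound from two inequalities that hold along every realization, followed by one telescoping sum. The proof is self-contained, and its only probabilistic tool is conditional expectation. It covers the whole family of scaled stationarity criteria, improves the constant, and does not need bounded residuals. We also correct two constants in the original statement, and show by examples that it fails without these corrections.

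## 1. Introduction

When the residuals of a least-squares problem can only be estimated, an algorithm may both compute a poor step and accept it. A complexity analysis must then show that the resulting increases of the objective are compensated, and that the steps do not stay too short for too long.

Bandeira et al. [2] analyzed trust-region methods with random models, and Bergou et al. [4] did the same for Levenberg-Marquardt methods. Random function estimates were incorporated by Chen et al. [7] and by Larson and Billups [12], through a Lyapunov function that combines the objective with the squared radius. Blanchet et al. [5] turned the expected decrease of this function into a complexity bound, using a birth-and-death process, a renewal process and Wald's identity. Their framework was applied to line search [14] and remains in use [8, 13]. The expected decrease itself is typically proved by splitting first on the size of the gradient and then on the accuracy outcomes [5, 7, 9]. Counting arguments avoid renewal theory, but those of [6, 10] require exact function values, and that of [15] requires bounds on the size or the moments of the errors.

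Bergou, Diouane, Kungurtsev and Royer [3] adapted the approach of [5] to least squares, with a family of scaled stationarity criteria. Their main theorem bounds the expected number of iterations needed to meet any one of these criteria. Its proof uses six deterministic lemmas, a Lyapunov function for each criterion, an analysis in eight cases, three lemmas on random walks and renewals, and Wald's identity.

In this paper, we shorten that proof in three ways.

- We measure the amount by which the scaled gradient norm exceeds a threshold. With this quantity, the cases merge into one inequality that is linear in two indicators.
- We add a logarithmic penalty on the regularization parameter. This replaces the renewal argument and yields the same factor $pq/(2pq-1)$.
- We use the stationarity criterion only as a lower bound on the gradient norm, so one Lyapunov function serves for all criteria.

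Several ingredients are borrowed. The Lyapunov function comes from [7, 12]. The fact that either kind of accuracy prevents an increase of the objective comes from [7], and Lemma 4.5 is a one-sided form of an argument in [3, 4]. Akimoto et al. [1] used a logarithmic step-size penalty for evolution strategies, and the same bookkeeping underlies [6, 10]. The final summation is the classical additive drift argument [11].

Section 2 recalls the algorithm, and Section 3 the accuracy requirements. Section 4 contains the complete proof. Section 5 checks that our result implies the theorem of [3] and describes the corrections to its statement. Section 6 concludes.

## 2. A Levenberg-Marquardt algorithm with random estimates

We minimize $f(x)=\frac12\|r(x)\|^2$, where $r:\mathbb R^n\to\mathbb R^\ell$ is continuously differentiable. The method of [3] is the following.

**Algorithm 1.** Choose $x_0$, $\eta_1\in(0,1)$, $\eta_2>0$, $\lambda>1$ and $\mu_0\ge\mu_{\min}>0$. For $j=0,1,\dots$:

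1. Obtain estimates $r_{m_j}$ and $J_{m_j}$ of the residual and its Jacobian at $x_j$. Set $g_j=J_{m_j}^\top r_{m_j}$ and $\gamma_j=\mu_j\|g_j\|$.
2. Compute an approximate minimizer $s_j$ of $\frac12\|r_{m_j}+J_{m_j}s\|^2+\frac{\gamma_j}2\|s\|^2$. Its predicted decrease is
$$\mathrm{pred}_j=-g_j^\top s_j-\tfrac12\|J_{m_j}s_j\|^2-\tfrac{\gamma_j}2\|s_j\|^2.\tag{2.1}$$
3. Obtain estimates $f_j^0$ of $f(x_j)$ and $f_j^s$ of $f(x_j+s_j)$.
4. If $\gamma_j\ge\eta_2$ and $\rho_j:=(f_j^0-f_j^s)/\mathrm{pred}_j\ge\eta_1$, call the iteration *successful*, and set $x_{j+1}=x_j+s_j$ and $\mu_{j+1}=\max\{\mu_j/\lambda,\mu_{\min}\}$. Otherwise, set $x_{j+1}=x_j$ and $\mu_{j+1}=\lambda\mu_j$.

## 3. Probabilistic accuracy of models and estimates

We use the same symbols for random variables and their realizations. Let $\mathcal F_{j-1}$ be the $\sigma$-algebra generated by iterations $0,\dots,j-1$, which determine $x_j$ and $\mu_j$. Let $\mathcal F_{j-1/2}$ also include $r_{m_j}$ and $J_{m_j}$. We write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\mathcal F_{j-1}$.

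Given $\kappa_{eg},\varepsilon_f>0$, the accuracy events are
$$U_j=\Big\{\|g_j-\nabla f(x_j)\|\le\frac{\kappa_{eg}}{\mu_j}\Big\},\qquad V_j=\Big\{\max\{|f_j^0-f(x_j)|,\,|f_j^s-f(x_j+s_j)|\}\le\frac{\varepsilon_f}{\mu_j^2}\Big\}.$$

**Assumption 3.1.** There are $p,q\in(0,1]$ such that $\mathbb P(U_j\mid\mathcal F_{j-1})\ge p$ and $\mathbb P(V_j\mid\mathcal F_{j-1/2})\ge q$ for all $j$.

In [3], an accurate model must also approximate $f(x_j)$ within $\kappa_{ef}/\mu_j^2$. That assumption implies ours.

Only the events $A_j=U_j\cap V_j$ and $B_j=U_j^c\cap V_j^c$ will enter our expectations. Since $U_j\in\mathcal F_{j-1/2}$, conditioning first on $\mathcal F_{j-1/2}$ gives
$$\mathbb P_j(A_j)\ge pq,\qquad \mathbb P_j(B_j)\le(1-p)(1-q).\tag{3.1}$$

## 4. Convergence rate analysis

Fix an integer $\mathfrak i\ge-1$ and tolerances $\epsilon_p,\epsilon_d>0$, and put $a=2-2^{-\mathfrak i}\ge0$. We seek to bound the expectation of
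$$T_\epsilon=\inf\big\{j\ge0:\ \|r(x_j)\|\le\epsilon_p\ \text{ or }\ \|\nabla f(x_j)\|\le\epsilon_d\|r(x_j)\|^a\big\}.$$
We need only two facts about $T_\epsilon$: the event $\{j<T_\epsilon\}$ belongs to $\mathcal F_{j-1}$, and
$$\|\nabla f(x_j)\|>\epsilon_d\,\epsilon_p^a\qquad\text{for } j<T_\epsilon.\tag{4.1}$$

### 4.1. Assumptions and deterministic results

The next three assumptions are made for every $j$ and every realization.

**Assumption 4.1.** The gradient $\nabla f$ is $\nu$-Lipschitz on the segment $[x_j,x_j+s_j]$.

**Assumption 4.2.** The model Jacobian satisfies $\|J_{m_j}\|\le\kappa_{J_m}$.

**Assumption 4.3.** For some constants $\theta_{fcd},\theta_{in}>0$,
$$\mathrm{pred}_j\ge\frac{\theta_{fcd}}2\,\frac{\|g_j\|^2}{\|J_{m_j}\|^2+\gamma_j},\qquad \|s_j\|\le\frac2{\mu_j},\qquad |s_j^\top(\gamma_js_j+g_j)|\le\frac{4\|J_{m_j}\|^2+2\theta_{in}}{\mu_j^2}.$$

We also need $\eta_2$ to be large enough.

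**Assumption 4.4.** We have $\eta_2\ge\kappa_{J_m}^2$ and
$$c:=\min\Big\{\frac{\theta_{fcd}\eta_2}4-2(\kappa_{eg}+\nu),\ \frac{\eta_1\theta_{fcd}\eta_2}4-2\varepsilon_f\Big\}>0.$$

Let $\alpha=\varepsilon_f+\kappa_{eg}+\nu+3\kappa_{J_m}^2+\theta_{in}$. We fix a threshold $\zeta=\kappa_{eg}+z$, where
$$z\ge\eta_2\qquad\text{and}\qquad\frac{z^2}{\kappa_{J_m}^2+z}\ge\frac{4\alpha}{\theta_{fcd}(2-\eta_1)}.\tag{4.2}$$

When discussing a single iteration we drop the index $j$. The scaled true decrease, the scaled predicted decrease and the *excess* are
$$D=\mu^2\big(f(x)-f(x+s)\big),\qquad P=\mu^2\,\mathrm{pred},\qquad e=\max\{\mu\|\nabla f(x)\|-\zeta,\,0\}.$$

The first bound of Assumption 4.3, together with $\eta_2\ge\kappa_{J_m}^2$, gives
$$P\ge\frac{\theta_{fcd}}2\,\frac{\gamma^2}{\kappa_{J_m}^2+\gamma}\ge\frac{\theta_{fcd}\,\gamma}4\qquad\text{if }\gamma\ge\eta_2.\tag{4.3}$$
Assumption 4.1 and $\mu\|s\|\le2$ give
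$$D\ge-\mu^2\nabla f(x)^\top s-2\nu.\tag{4.4}$$
By the definitions of $U$ and $V$, we then have
$$D\ge-\mu^2g^\top s-2(\kappa_{eg}+\nu)\ \text{ on }U,\qquad |D-\rho P|\le2\varepsilon_f\ \text{ on }V.\tag{4.5}$$

The first lemma gives a condition for success.

**Lemma 4.5.** *Let Assumptions 4.1–4.4 hold. If $A$ occurs and $\mu\|\nabla f(x)\|\ge\zeta$, then the iteration is successful.*

*Proof.* On $U$ we have $\gamma\ge\mu\|\nabla f(x)\|-\kappa_{eg}\ge z\ge\eta_2$. The middle term of (4.3) increases with $\gamma$, so (4.2) gives $(2-\eta_1)P\ge2\alpha$. By (2.1) and Assumptions 4.2 and 4.3,
$$-\mu^2g^\top s\ \ge\ 2P+\mu^2s^\top(\gamma s+g)\ \ge\ 2P-4\kappa_{J_m}^2-2\theta_{in}.$$
The two parts of (4.5) now yield $\rho P\ge2P-2\alpha\ge\eta_1P$. ∎

The second lemma bounds the decrease on every successful iteration, whatever the size of the gradient.

**Lemma 4.6.** *Let Assumptions 4.1–4.4 hold. On a successful iteration,*
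$$D\ \ge\ c+\frac{\theta_{fcd}}4\,e\,\mathbf 1_A-2(\zeta+\nu+e)\,\mathbf 1_B.$$

*Proof.* Success implies $\gamma\ge\eta_2$, so (4.3) applies.

On $U$ we have $\gamma\ge\eta_2+e$. This is clear if $e=0$, and otherwise $\gamma\ge\mu\|\nabla f(x)\|-\kappa_{eg}=z+e$. Since $-\mu^2g^\top s\ge P$ by (2.1), we obtain from (4.5) and (4.3) that
$$D\ge P-2(\kappa_{eg}+\nu)\ge c+\theta_{fcd}\,e/4.$$

On $V\setminus U$, the same relations give $D\ge\eta_1P-2\varepsilon_f\ge c$.

On $B$, put $t=\mu\|s\|\le2$. By (4.3) and (2.1),
$$\theta_{fcd}\gamma/4\le P\le\gamma t-\gamma t^2/2\le\gamma(2-t),$$
so $t\le2-\theta_{fcd}/4$. Then (4.4) gives
$$D\ge-(\zeta+e)t-2\nu\ge\theta_{fcd}\zeta/4-2(\zeta+\nu+e).$$
Finally, $\theta_{fcd}\zeta/4\ge c$ because $\zeta\ge\eta_2$. ∎

### 4.2. A key inequality

For $\tau\in(0,1)$, define
$$\Phi_j=\tau f(x_j)+\frac{1-\tau}{2\mu_j^2},\qquad\sigma=\frac14(1-\tau)(1-\lambda^{-2}).$$
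We require
$$\frac\tau{1-\tau}\ge\frac{\lambda^2-\lambda^{-2}}{2c}\tag{4.6}$$
and
$$(1-p)(1-q)\le\min\Big\{\frac{\theta_{fcd}\,pq}8,\ \frac\sigma{2\tau(\zeta+\nu)}\Big\}.\tag{4.7}$$
All one-step expectations below are finite, since $\mu_{\min}\le\mu_j\le\lambda^j\mu_0$ and $\|x_j-x_0\|\le2j/\mu_{\min}$.

**Proposition 4.7.** *Let Assumptions 3.1 and 4.1–4.4 hold, together with (4.6) and (4.7). Then $\mathbb E_j[\Phi_{j+1}-\Phi_j]\le-\sigma/\mu_j^2$ for every $j$.*

*Proof.* We claim that every realization satisfies
$$\mu_j^2(\Phi_{j+1}-\Phi_j)\ \le\ -2\sigma-\frac{\tau\theta_{fcd}}4\,e_j\mathbf 1_{A_j}+2\tau(\zeta+\nu+e_j)\mathbf 1_{B_j}.\tag{4.8}$$
On an unsuccessful iteration, the left-hand side equals $-2\sigma$, and $e_j\mathbf 1_{A_j}=0$ by Lemma 4.5. On a successful one, the left-hand side is at most $-\tau D_j+\frac{1-\tau}2(\lambda^2-1)$. The claim then follows from Lemma 4.6, because (4.6) says that $-\tau c+\frac{1-\tau}2(\lambda^2-1)\le-2\sigma$.

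The excess $e_j$ is nonnegative and $\mathcal F_{j-1}$-measurable. By (3.1), the conditional expectation of the right-hand side of (4.8) is at most
$$-2\sigma+2\tau(\zeta+\nu)(1-p)(1-q)+\tau e_j\Big(2(1-p)(1-q)-\frac{\theta_{fcd}\,pq}4\Big).$$
By (4.7), the second term is at most $\sigma$ and the third is nonpositive. ∎

### 4.3. Complexity bound

Set $\mu_\epsilon=\zeta/(\epsilon_d\epsilon_p^a)$. As in [3], we assume that
$$\mu_\epsilon/\mu_0\ \text{ and }\ \mu_\epsilon/\mu_{\min}\ \text{ are nonnegative integer powers of }\lambda.\tag{4.9}$$
Every $\mu_j/\mu_\epsilon$ is then an integer power of $\lambda$.

**Theorem 4.8.** *Let Assumptions 3.1 and 4.1–4.4 hold with $pq>1/2$, together with (4.2), (4.6), (4.7) and (4.9). Then*
$$\mathbb E[T_\epsilon]\ \le\ \frac{pq}{2pq-1}\,\frac{\Phi_0\,\mu_\epsilon^2}\sigma\ =\ \frac{pq}{2pq-1}\,\frac{\Phi_0\,\zeta^2}\sigma\,\epsilon_d^{-2}\epsilon_p^{-2a}.$$

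*Proof.* Let $L_j=\max\{0,\log_\lambda(\mu_j/\mu_\epsilon)\}$. This is an integer, with $L_0=0$ and $L_{j+1}\le L_j+1$.

Suppose that $j<T_\epsilon$ and that $A_j$ occurs. If $\mu_j\ge\mu_\epsilon$, the iteration is successful by (4.1) and Lemma 4.5, so $\mu_{j+1}\le\max\{\mu_j/\lambda,\mu_\epsilon\}$. If $\mu_j<\mu_\epsilon$, then $\mu_{j+1}\le\lambda\mu_j\le\mu_\epsilon$. Either way, $L_{j+1}\le\max\{L_j-1,0\}$. Hence, whenever $j<T_\epsilon$,
$$L_{j+1}-L_j\ \le\ 1-\big(2-\mathbf 1_{\{L_j=0\}}\big)\mathbf 1_{A_j}.\tag{4.10}$$
Since $\mathbf 1_{\{L_j=0\}}\le\mu_\epsilon^2/\mu_j^2$, it follows from (3.1) that
$$\mathbb E_j[L_{j+1}-L_j]\le-(2pq-1)+pq\,\frac{\mu_\epsilon^2}{\mu_j^2}\qquad\text{on }\{j<T_\epsilon\}.$$

Proposition 4.7 cancels the last term. Indeed, the nonnegative process
$$\Psi_j=L_j+\frac{pq\,\mu_\epsilon^2}\sigma\,\Phi_j$$
satisfies $\mathbb E_j[\Psi_{j+1}-\Psi_j]\le-(2pq-1)$ on $\{j<T_\epsilon\}$. Multiply by $\mathbf 1_{\{j<T_\epsilon\}}$, take expectations, and sum over $j<N$:
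$$(2pq-1)\,\mathbb E[\min\{T_\epsilon,N\}]\le\Psi_0-\mathbb E\big[\Psi_{\min\{T_\epsilon,N\}}\big]\le\Psi_0=\frac{pq\,\mu_\epsilon^2}\sigma\,\Phi_0.$$
Letting $N\to\infty$ gives the result by monotone convergence. ∎

**Remark 4.9.** Condition (4.9) can be replaced by $\mu_0\le\mu_\epsilon$ at the cost of a factor $\lambda^2$. Take $L_j=\max\{0,\lfloor\log_\lambda(\mu_j/\mu_\epsilon)\rfloor\}$. Then $\mu_j<\mu_\epsilon$ still implies $L_{j+1}=0$, so (4.10) holds, and now $\mathbf 1_{\{L_j=0\}}\le\lambda^2\mu_\epsilon^2/\mu_j^2$.

## 5. Connection with the original statement

We now compare Theorem 4.8 with the complexity theorem in [3, Section 4.3]. Nothing below is needed for the proof above.

### 5.1. The statement and its corrections

The constants of [3] are
$$\bar\kappa:=\kappa_{ef}+\kappa_{efs}=2(\kappa_{ef}+\kappa_{eg}+\nu+\kappa_{J_m}^2),\qquad C_2=\frac{\eta_1\eta_2\theta_{fcd}}2-4\varepsilon_f,\qquad C_3=4\Big(1+\frac\nu\zeta\Big),$$
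$$C_1=\frac{\eta_1\theta_{fcd}}4\,\frac M{\kappa_{eg}+M},\qquad\text{where } M=\max\Big\{\kappa_{J_m}^2,\frac{4\bar\kappa}{\eta_1\theta_{fcd}}\Big\}.$$
That theorem assumes Lipschitz continuity of $\nabla f$, the stronger form of Assumption 3.1, Assumptions 4.2 and 4.3, condition (4.9), and a bound $\|r(x_j)\|\le\kappa_r$. With $z=\zeta-\kappa_{eg}$, its parameters satisfy
$$\eta_2\ge\max\{\kappa_{J_m}^2,\ 6\bar\kappa/\theta_{fcd}\},\qquad C_2>0,\tag{5.1}$$
$$z\ge\max\Big\{\eta_2,\frac{8\bar\kappa}{\eta_1\theta_{fcd}}\Big\},\qquad\frac{z^2}{\kappa_{J_m}^2+z}\ge\frac\alpha{1-\eta_1},\tag{5.2}$$
$$\frac\tau{1-\tau}>2^{\mathfrak i+1}(\lambda^2-\lambda^{-2})\max\Big\{\frac1{C_1\zeta},\frac1{C_2},\frac2{\bar\kappa}\Big\},\tag{5.3}$$
$$pq>\frac12,\qquad(1-p)(1-q)\le\min\Big\{\frac{C_1}{C_3}\Big(pq-\frac12\Big),\ \frac{2\sigma}{\tau C_3\zeta+(1-\tau)(\lambda^2-1)}\Big\}.\tag{5.4}$$
Its conclusion is
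$$\mathbb E[T_\epsilon]\le\frac{pq}{2pq-1}\Big(\frac{K\kappa_r^a\mu_\epsilon^2}\sigma+1\Big)-1,\tag{5.5}$$
stated first with $K=K_1$ and then with $K=K_2$, where
$$K_1=\frac{\tau\|r(x_0)\|^2+(1-\tau)\mu_0^{-2}}{\|r(x_0)\|^a},\qquad K_2=\tau f(x_0)+(1-\tau)\mu_0^{-2}.$$
We may assume $r(x_0)\ne0$, since otherwise $T_\epsilon=0$.

Three points in this statement need attention.

1. Lipschitz continuity is stated in [3] on a neighborhood of the initial level set. Trial points can leave that set, and the proofs in [3] use the property on every trial segment. We therefore read the hypothesis as Assumption 4.1.
2. In (5.2), $\alpha$ should be $2\alpha/\theta_{fcd}$. This factor appears in the estimate of $|1-\rho/2|$ in [3, Section 4.1] and is lost in the next equality. Without it, (5.5) is false in general (Example A.1).
3. For $\mathfrak i\ge0$, the form with $K_2$ can fail when $\kappa_r$ is small (Example A.2). For that form we take $\kappa_r\ge1$, which is always possible because $\kappa_r$ is an upper bound.

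### 5.2. Recovering the bound

**Corollary 5.1.** *Let the hypotheses of [3] hold, read as in points 1 and 2. Then, for every $\mathfrak i\ge-1$, the bound (5.5) holds with $K=K_1$. It also holds with $K=K_2$ if $\kappa_r^a\ge1$.*

*Proof.* We check the hypotheses of Theorem 4.8.

- Since $2(\kappa_{eg}+\nu)\le\bar\kappa$, (5.1) gives $2c\ge\min\{\bar\kappa,C_2\}>0$. So Assumption 4.4 holds, and (5.3) implies (4.6).
- The corrected (5.2) implies (4.2), because $2/(1-\eta_1)\ge4/(2-\eta_1)$.
- Condition (5.4) implies (4.7), because $C_1/C_3\le\theta_{fcd}/16$ and $C_3\zeta=4(\zeta+\nu)$.

To compare the conclusions, note that $pq/(2pq-1)\ge1$, that $K_1\kappa_r^a\ge2\Phi_0$, and that $K_2\ge\Phi_0$. ∎

In particular, the bound of Theorem 4.8 is at most half of the first bound in [3], and it does not involve $\kappa_r$.

**Remark 5.2.** If $\eta_1\le2/5$, the corollary also holds with (5.2) exactly as printed. The second part of (4.2) was used only in Lemma 4.5. In the setting of that lemma, (4.3), (5.1) and the first part of (5.2) give $\eta_1P\ge2\max\{\bar\kappa,\varepsilon_f\}$. Then (4.5) yields
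$$\rho P\ge P-\bar\kappa-2\varepsilon_f\ge(1-\tfrac32\eta_1)P\ge\eta_1P.$$

## 6. Conclusion

The expected complexity of Algorithm 1 follows from the two inequalities (4.8) and (4.10). The first gives an expected decrease proportional to $\mu_j^{-2}$. The second gives a constant expected decrease, up to an error proportional to $\mu_j^{-2}$. A weighted sum therefore decreases at a constant rate until the stopping time.

Inequality (4.10) uses only the update rule for $\mu_j$ and the fact that accurate iterations succeed beyond a threshold. It can thus replace the renewal argument for other methods that share these two features.

## Appendix A. Counterexamples to the uncorrected statement

**Example A.1 (the factor in (5.2)).** Take $r(x)=x$ on $\mathbb R$, with $x_0=\mu_0=\mu_{\min}=1$, $\lambda=2$, $\mathfrak i=-1$ and $\epsilon_p=\epsilon_d=1/2$. Use exact models, and set $\nu=\kappa_{J_m}=\kappa_{ef}=\kappa_{eg}=1$. For $0<h\le1/48$, let
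$$\eta_1=1-h,\qquad\eta_2=48h^{-2},\qquad s_j=-h^2/\mu_j.$$
The estimates are exact, except that $f_j^s=f(x_j+s_j)+2/\mu_j^2$ when $\gamma_j\le h^{-3}$. Thus we may take $\varepsilon_f=2$, $p=1$ and $q=3/4$.

For $x>0$ we have
$$\gamma=\mu x,\qquad P=\gamma h^2-(1+\gamma)h^4/2,\qquad D=P+\gamma h^4/2.$$
If $1\le\gamma\le h^{-3}$, then $(\rho-\eta_1)P=hP+\gamma h^4/2-2<0$, so the iteration fails and $\gamma$ doubles. If $\gamma>h^{-3}$, the iteration succeeds, $\mu$ is halved, and $x$ is multiplied by $1-h^2/\gamma\ge1-h^5$. By induction, $1\le\gamma_j\le2h^{-3}$ and $0<x_j\le1$ for all $j$. Each iteration reduces $x$ by at most $h^5$, so $T_\epsilon\ge h^{-5}/2$.

These bounds show that Assumption 4.3 holds with $\theta_{fcd}=h^2$ and $\theta_{in}=1/h$, and that we may take $\kappa_r=1$. Conditions (4.9) and (5.1)–(5.4), as printed, hold with $\tau=1/2$ and with $\zeta$ a power of two of order $h^{-2}$. Then (5.5) would give $T_\epsilon=O(h^{-4})$, which is false for small $h$.

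**Example A.2 (small $\kappa_r$).** Take any admissible instance with $\mathfrak i\ge0$, $pq>2/3$ and $T_\epsilon\ge1$. For $\beta\in(0,1)$, rescale it as follows:

- multiply $r$, the residual and Jacobian estimates, $\kappa_{J_m}$, $\kappa_r$ and $\epsilon_p$ by $\beta$;
- multiply $f_j^0$, $f_j^s$, $\nu$, $\kappa_{ef}$, $\kappa_{eg}$, $\varepsilon_f$, $\theta_{in}$, $\eta_2$, $\zeta$ and $(1-\tau)/\tau$ by $\beta^2$;
- multiply $\epsilon_d$ by $\beta^{2-a}$.

All hypotheses are preserved with the same steps. The iterates, $T_\epsilon$, $\mu_\epsilon$ and $K_2/\sigma$ are unchanged. As $\beta\to0$ we have $\kappa_r^a\to0$, so the right-hand side of (5.5) with $K=K_2$ tends to $(1-pq)/(2pq-1)<1$. This contradicts $T_\epsilon\ge1$.
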